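# The Price of Privacy for Learned Sample Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighting methods for domain adaptation learn a predictor together with one weight per example, and couple the weights through a penalty. We ask what these additional variables cost under $(\varepsilon,\delta)$-differential privacy. We consider linear predictors in dimension $d$ and $n\ge 8d/\varepsilon$ private examples, each carrying $k$ variables. Up to logarithmic factors, the minimax error for global minimization is $d^{\max\{1/2,\,1-s/k\}}/(n\varepsilon)$. Here $s=0$ for arbitrary penalties, $s=1$ for penalties that are symmetric in the examples, and $s=2$ if in addition the penalty is convex and the loss is smooth in the per-example variables. Thus, in the last class, four variables per example cost no more than ordinary convex risk minimization, up to logarithms, while five cost polynomially more. Without symmetry, a single weight per example can already cost a factor $\sqrt d$.

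## 1 Introduction

Many learning algorithms optimize one variable per training example along with the predictor. In supervised domain adaptation, Awasthi, Cortes and Mohri (2024) derive from a learning bound an objective in which every example receives a learned weight. Three norm penalties tie the weights together.

Bassily, Cortes, Mao and Mohri (2023) study this objective with a public source sample and a private target sample. They give a private algorithm for a jointly convex surrogate, and a second one that finds stationary points. Their benchmark is the rate $\sqrt d/(n\varepsilon)$ of private convex empirical risk minimization (ERM).

It is not clear that this benchmark is the right one. Once the weights are optimized, the objective is no longer a sum over the examples, and one record can change the weights of all the others. Which property of the penalty, if any, makes the weights harmless for privacy? And how many variables can each example carry? An example might have one weight per task, for instance, or a weight and a label correction.

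**Contributions.** We answer both questions for linear predictors, with upper and lower bounds that match up to logarithmic factors (Theorems 4 and 6). With $k$ variables per example, the rates are as follows.

| Assumptions | Error $\times\, n\varepsilon$ | ERM rate attained |
|---|---|---|
| Any penalty | $d$ | never |
| Symmetric penalty | $\sqrt d+d^{1-1/k}$ | iff $k\le2$ |
| Symmetric convex penalty, smooth loss | $\sqrt d+d^{1-2/k}$ | iff $k\le4$ |

In particular, the original non-convex reweighting objective can be minimized globally at the rate $\tilde O(\sqrt d/(n\varepsilon))$. This remains true if its three norms are replaced by any penalty that is symmetric in the private weights (Corollary 5). Joint convexity is therefore unnecessary for this rate. It is also insufficient, since the first and third rows remain tight for jointly convex problems (Proposition 7).

These results are information-theoretic. Our algorithm is not computationally efficient.

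**Related work.** The guarantee of Bassily et al. (2023) for their surrogate contains a term proportional to $\|\mathsf u_0-\mathsf u^*\|^2/n^{3/2}$, where $\mathsf u$ is the vector of inverse weights. Its private coordinates are at least $n$, so the guarantee gives the ERM rate only from a very accurate initialization. To our knowledge, the only earlier bound for global minimization with a general penalty is the $\tilde O(d/(n\varepsilon))$ bound of the exponential mechanism (McSherry and Talwar, 2007). That rate is optimal for unrestricted non-convex losses (Ganesh et al., 2022, 2023), whereas convex ERM has rate $\tilde\Theta(\sqrt d/(n\varepsilon))$ (Bassily et al., 2014).

Hsu et al. (2016) solve convex programs with per-person variables by privately computing prices. Their error grows with the number of coupling constraints, which is unbounded here. Particular adversarial reweightings have also been studied under privacy, including worst-group risk (Zhou and Bassily, 2024), conditional value at risk (Mansouri, 2026) and divergence penalties (Xu et al., 2026).

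Our algorithm draws on several known ideas. Random linear terms go back to objective perturbation (Chaudhuri et al., 2011). Gopi et al. (2022) showed that concentration allows the exponential mechanism to run at a low temperature for convex losses. Multiscale noise is used to release measures in Wasserstein distance (Boedihardjo et al., 2024; He et al., 2023). The nested free energies we use are those of the Parisi recursion (see Panchenko, 2013), and related multiscale Gibbs measures appear in Asadi and Abbe (2020). Reading a Gaussian tilt as a noisy observation is the viewpoint of stochastic localization (Eldan, 2013).

Sections 2 and 3 introduce the notation and the problem. Section 4 presents the algorithm and Section 5 the lower bounds. All proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal W$ for the unit ball of $\mathbb R^d$, and $\mathbf e_j$ for the standard basis vectors. The private sample is $S=((x_i,y_i))_{i\le n}$, where $\|x_i\|\le1$ and the labels lie in an arbitrary set. The notation $O_k$ hides constants that depend only on $k$.

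**Privacy.** Two samples are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for all neighbors $S,S'$ and all events $E$. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.

**Domain adaptation.** In adaptation, the learner also has a public sample $((x'_i,y'_i))_{i\le m}$ with $\|x_i'\|\le 1$. The loss $\ell(t,y)\in[0,1]$ is 1-Lipschitz in the prediction $t\in[-1,1]$. The empirical discrepancy $\hat d$ is the supremum over $w\in\mathcal W$ of the absolute difference between the average losses on the two samples.

## 3 Optimization problem with per-example variables

For a mixture parameter $\alpha\in(0,1)$, the reweighting problem is
$$
\min_{w\in\mathcal W}\ \inf_{q',q}\ \sum_{i=1}^m q'_i\big[\ell(w\cdot x'_i,y'_i)+\hat d\,\big]+\sum_{i=1}^n q_i\,\ell(w\cdot x_i,y_i)+P(q',q),\tag{1}
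$$
where $q'\in[0,\alpha/m]^m$ and $q\in[0,(1-\alpha)/n]^n$. In Bassily et al. (2023), $P$ combines the $\ell_1$-distance to reference weights with the $\ell_2$- and $\ell_\infty$-norms. We allow any $P\ge0$ that is not identically infinite.

More generally, let $U=[-1,1]^k$ and consider minimizing over $w\in\mathcal W$ the function
$$
\Phi_S(w)=\inf_{u\in U^n}\ \frac1n\sum_{i=1}^n f(w\cdot x_i,u_i;y_i)+R(w,u).\tag{2}
$$
The loss $f$ and the penalty $R$ are public. The dependence of $R$ on $w$ accommodates a public sample. Only the predictor $\hat w$ is released, and its *error* is $\mathbb E\,\Phi_S(\hat w)-\min_{\mathcal W}\Phi_S$.

**Problem classes.** We consider three nested classes.

- In $\mathcal C_0$, the loss $f(t,u;y)$ is 1-Lipschitz in $t$ and in $u$. The penalty takes values in $\mathbb R\cup\{+\infty\}$, is bounded below, is not identically infinite, and satisfies $R(w,u)\le R(w',u)+\|w-w'\|$.
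- In $\mathcal C_1$, the penalty is also *symmetric*, that is, invariant under permutations of $u_1,\dots,u_n$.
- In $\mathcal C_2$, moreover, $R(w,\cdot)$ is convex and $f(t,\cdot\,;y)$ has a 1-Lipschitz gradient.

The penalty may encode any number of hard constraints. No class requires convexity in $w$.

## 4 Private algorithm for symmetric penalties

Fix $s\in\{1,2\}$ and a problem in $\mathcal C_s$. We first show that the examples interact only through a price function on $\mathbb R^k$ of smoothness $s$.

This explains the exponent informally. At resolution $h$, the price has $h^{-k}$ coefficients of size $h^s$, so adding noise to them costs $h^{s-k}/(n\varepsilon)$. The remaining influence of a record is $h^s$, for which the exponential mechanism pays $dh^s/(n\varepsilon)$. The two costs balance at $h^{-k}=d$. The difficulty is that the price depends on both $w$ and the data.

**Prices.** Let $\mathcal B=[-2,2]^k$. Let $\mathcal P$ be the convex set of $3\sqrt k$-Lipschitz functions $\phi$ on $\mathcal B$ with $\phi(0)=0$. If $s=2$, we also require that $\phi$ have a 1-Lipschitz gradient. For $b\in\mathcal B^n$, define
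$$
c_i(t,b_i)=\max_{u\in U}\Big\{f(t,u;y_i)-\tfrac1s\|u-b_i\|^s\Big\},\qquad
V(w,b)=\inf_{u\in U^n}\Big\{nR(w,u)+\tfrac1s\sum_i\|u_i-b_i\|^s\Big\}.
$$
The function $V$ is public, and $c_i$ depends only on record $i$.

**Lemma 1.** *We have $n\Phi_S(w)=\inf_{b,b'\in\mathcal B^n}\sup_{\phi\in\mathcal P}\mathcal L_S(w,b,b',\phi)$, where*
$$
\mathcal L_S(w,b,b',\phi)=\sum_{i=1}^n\big[c_i(w\cdot x_i,b_i)+\phi(b_i)\big]+V(w,b')-\sum_{i=1}^n\phi(b'_i).\tag{3}
$$

**Parameters.** Let $k'=\max\{k,2s\}$, and let $J$ be the least positive integer with $2^{Jk'}\ge d$. Set
$$
K=sJ,\quad C=24k,\quad M=1+(2^K+1)^k,\quad L=\log\tfrac1\delta+2\log(2M),
$$
$$
\kappa=\frac{\varepsilon}{72(K+1)},\quad \beta_j=\frac{2^j\kappa}{3C},\quad \sigma=\frac{6\sqrt{(J+1)L}}{\kappa},\quad \eta=\sigma^2\beta_K .
$$

**Lifted objective.** Let $\mathcal G_j$ be the regular grid on $\mathcal B$ with $2^j+1$ points per side. Let $I_j$ denote piecewise multilinear interpolation on $\mathcal G_j$, with $I_{-1}=0$. The multiscale coefficients of a price are given by the linear map
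$$
\chi(\phi)=\big(\phi(v)-I_{j-1}\phi(v)\big)_{0\le j\le J,\ v\in\mathcal G_j}.
$$
For $X=(g,\xi)$, with $g\in\mathbb R^d$ and $\xi$ indexed like $\chi(\phi)$, define
$$
\mathsf H_S(w,X)=g\cdot w+\inf_{b,b'}\ \sup_{\phi\in\mathcal P}\Big\{\mathcal L_S(w,b,b',\phi)+\xi\cdot\chi(\phi)-\tfrac\eta2\|\chi(\phi)\|^2\Big\}.\tag{4}
$$
Let $\mathsf H^{-i}$ be the same function with the $i$-th bracket of (3) deleted. It does not depend on record $i$. We write $\Delta_a\mathsf H(w,X)=\mathsf H(w,X+a)-\mathsf H(w,X)$, and
$$
N(X)=\|g\|+2C\sum_{j,v}2^{-sj}|\xi_{j,v}|,\qquad \Gamma^2=1+4C^2\sum_{j=0}^J4^{-sj}|\mathcal G_j| .
$$
By the Cauchy–Schwarz inequality, the norm $N$ is $\Gamma$-Lipschitz. The next lemma shows that the influence of a record is nearly determined by a few finite differences of $\mathsf H^{-i}$.

**Lemma 2.** *For every $S$ and $i$:*

*(i) $0\le n\Phi_S(w)-\mathsf H_S(w,0)\le\eta\Gamma^2/2$. Both $\mathsf H_S$ and $\mathsf H^{-i}$ are 1-Lipschitz in $X$ for the norm $N$.*

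*(ii) The function $X\mapsto\mathsf H^{-i}(w,X)-\|X\|^2/(2\eta)$ is concave.*

*(iii) There are vectors $a_1,\dots,a_M$ of norm at most $\sqrt{J+1}$, and a function $\Psi:\mathbb R^M\to\mathbb R$ that is 2-Lipschitz for $\|\cdot\|_\infty$, such that at every $(w,X)$,*
$$
|\Delta_{a_l}\mathsf H^{-i}|\le C,\qquad \big|\mathsf H_S-\mathsf H^{-i}-\Psi\big(\Delta_{a_1}\mathsf H^{-i},\dots,\Delta_{a_M}\mathsf H^{-i}\big)\big|\le C2^{-K}.
$$

**Private algorithm.** Let $\mathcal W_0\subset\mathcal W$ be a $1/n$-net with at most $(3n)^d$ points. The algorithm builds the perturbation $X$ in $K$ steps and halves the temperature at each step.

> **Algorithm 1** Private minimization of $\Phi_S$
>
> 1. Set $F_K(X)=-\beta_{K+1}^{-1}\log\big(|\mathcal W_0|^{-1}\sum_{w\in\mathcal W_0}e^{-\beta_{K+1}\mathsf H_S(w,X)}\big)$.
> 2. For $j=K,\dots,1$, set $F_{j-1}(X)=-\beta_j^{-1}\log\mathbb E_{Z\sim\mathcal N(0,\sigma^2I)}\,e^{-\beta_jF_j(X+Z)}$.
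> 3. Set $X_0=0$. For $j=1,\dots,K$, draw $Z_j$ with density proportional to $e^{-\beta_jF_j(X_{j-1}+z)-\|z\|^2/(2\sigma^2)}$, and set $X_j=X_{j-1}+Z_j$.
> 4. Return $w\in\mathcal W_0$ with probability proportional to $e^{-\beta_{K+1}\mathsf H_S(w,X_K)}$.

The key property is that $Z_j$ predicts the finite differences at the *final* point $(w,X_K)$, with an accuracy proportional to $1/\beta_j$.

**Lemma 3.** *Run Algorithm 1 on a function $\mathsf H$ that is Lipschitz in $X$ and such that $\mathsf H-\|X\|^2/(2\eta)$ is concave in $X$. Then, for $1\le j\le K$, every vector $a$ and every $|\lambda|\ge1$,*
$$
\mathbb E\exp\Big(\lambda\Big[\beta_j\,\Delta_a\mathsf H(w,X_K)+\frac{a\cdot Z_j}{\sigma^2}\Big]\Big)\le\exp\Big(\frac{3\lambda^2\|a\|^2}{2\sigma^2}\Big).
$$

By Lemma 2(iii), the part of a record's influence that is still undetermined halves at each step. This compensates for the halving of the temperature.

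**Theorem 4.** *Let $s\in\{0,1,2\}$ and $\rho=\max\{1/2,\,1-s/k\}$. Every problem in $\mathcal C_s$ admits an $(\varepsilon,\delta)$-differentially private algorithm whose error on every sample is*
$$
O_k\Big(\frac{d^{\rho}\log^4(3nd/\delta)}{n\varepsilon}\Big).
$$
*For $s\in\{1,2\}$, Algorithm 1 has these properties.*

**Corollary 5.** *If $P$ is invariant under permutations of the private weights, then problem (1) can be solved with $(\varepsilon,\delta)$-differential privacy and error $O\big(\sqrt d\,\log^4(3nd/\delta)/(n\varepsilon)\big)$.*

The proofs are in Appendix A.

## 5 Lower bounds

None of the exponents in Theorem 4 can be improved.

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $s\in\{0,1,2\}$, $k\ge1$, $\delta\le\varepsilon/15$ and $n\ge8d/\varepsilon$. There is a problem in $\mathcal C_s$ for which every $(\varepsilon,\delta)$-differentially private algorithm has error at least $c\,d^{\rho}/(n\varepsilon)$ on some sample. If $n\ge8d^{3/2}/\varepsilon$, the penalty can be taken independent of $w$.*

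For $s=0$ and $n\ge8d^{3/2}/\varepsilon$, the hard problem is an instance of (1) with a convex penalty, up to the factor $1-\alpha$. Symmetry therefore cannot be dropped from Corollary 5. For $s=2$, the hard loss is affine in $u$, so the $k$ variables act as weights on $k$ losses.

A convex formulation does not remove these costs.

**Proposition 7.** *Let $s\in\{0,2\}$, $\delta\le\varepsilon/15$ and $n\ge8d/\varepsilon$. There is a problem in $\mathcal C_s$, with $f$ and $R$ jointly convex, for which every $(\varepsilon,\delta)$-differentially private algorithm has error at least $c\,d^{1-s/k}/(\sqrt k\,n\varepsilon)$ on some sample.*

The proofs are in Appendix B.

## 6 Conclusion

We determined, up to logarithmic factors, the cost of privacy for objectives with coupled per-example variables. Symmetry of the penalty makes learned weights as cheap as ordinary ERM. This persists up to two variables per example in general, and up to four for convex penalties and smooth losses.

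Our bounds do not settle the range $n<8d/\varepsilon$. They also leave open the exact exponent when only one of the two conditions defining $\mathcal C_2$ holds. Finally, it would be useful to identify subclasses in which these rates can be attained efficiently.

## Appendix A. Proofs of Section 4

### A.1 Proof of Lemma 1

By definition, $f(t,u;y_i)\le c_i(t,b_i)+\frac1s\|u-b_i\|^s$. If $s=1$, equality holds at $b_i=u$, because $f$ is 1-Lipschitz. If $s=2$, it holds at $b_i=u-\nabla_uf(t,u;y_i)\in\mathcal B$, because the function maximized in $c_i$ is then concave with zero gradient at $u$. Hence
$$
n\Phi_S(w)=\inf_{b\in\mathcal B^n}\ \sum_ic_i(w\cdot x_i,b_i)+V(w,b).
$$
It therefore suffices to prove
$$
V(w,b)\le V(w,b')+\sup_{\phi\in\mathcal P}\sum_i\big[\phi(b_i)-\phi(b'_i)\big],\tag{5}
$$
since (5) is an equality for $b'=b$. Adding a constant to $\phi$ does not change the sum, so we may ignore the condition $\phi(0)=0$.

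For $s=1$, symmetry and the triangle inequality give $V(w,b)-V(w,b')\le\min_\pi\sum_i\|b_i-b'_{\pi(i)}\|$. Kantorovich–Rubinstein duality then gives (5).

For $s=2$, we use a discrete form of the duality for barycentric transport costs (Gozlan et al., 2017), which we prove directly. Fix $u'\in U^n$ with $R(w,u')<\infty$. Let $u$ be the Euclidean projection of $b$ onto the convex hull of the rearrangements of $u'$, and let $p=b-u$. Then $\|p_i\|\le3\sqrt k$. By symmetry and convexity, $R(w,u)\le R(w,u')$.

The projection satisfies $\sum_ip_i\cdot u_i=\max_\pi\sum_ip_i\cdot u'_{\pi(i)}$. By duality for the assignment problem, there are numbers $\gamma_i,\gamma'_j$ with
$$
\gamma_i+\gamma'_j\ge p_i\cdot u'_j\quad\text{for all }i,j,\qquad \sum_i\gamma_i+\sum_j\gamma'_j=\sum_ip_i\cdot u_i .
$$
Let $h(v)=\max_i\{p_i\cdot v-\gamma_i\}$ and $\phi(z)=\min_{v\in\mathbb R^k}\{h(v)+\frac12\|v-z\|^2\}$. As the Moreau envelope of a convex $3\sqrt k$-Lipschitz function, $\phi$ is $3\sqrt k$-Lipschitz and has a 1-Lipschitz gradient. Keeping only the $i$-th piece of $h$, and taking $v=u_j'$, give respectively
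$$
\phi(b_i)\ge p_i\cdot u_i+\tfrac12\|p_i\|^2-\gamma_i,\qquad \phi(b'_j)\le\gamma'_j+\tfrac12\|u'_j-b'_j\|^2 .
$$
Summing these inequalities, we obtain
$$
V(w,b)\le nR(w,u')+\tfrac12\|p\|^2\le nR(w,u')+\tfrac12\|u'-b'\|^2+\sum_i\big[\phi(b_i)-\phi(b'_i)\big].
$$
Bounding the last sum by its supremum and taking the infimum over $u'$ proves (5). ∎

### A.2 Proof of Lemma 2

Every $\phi\in\mathcal P$ satisfies $|\phi|\le6k$. The cells of $\mathcal G_j$ have diameter $4\sqrt k\,2^{-j}$. Multilinear interpolation at a point $z$ averages over the vertices of its cell, with barycenter $z$. The Lipschitz bound for $s=1$, and Taylor's formula for $s=2$, therefore give
$$
\|\phi-I_j\phi\|_\infty\le12k\,2^{-sj}.
$$
It follows that $|\chi(\phi)_{j,v}|\le2C2^{-sj}$ and $\|\chi(\phi)\|\le\Gamma$.

(i) Both claims follow from these two bounds, definition (4) and Lemma 1.

(ii) We have
$$
\xi\cdot\chi(\phi)-\tfrac\eta2\|\chi(\phi)\|^2-\tfrac1{2\eta}\|\xi\|^2=-\tfrac1{2\eta}\|\xi-\eta\chi(\phi)\|^2 .
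$$
This is jointly concave in $(\xi,\phi)$, and the other terms inside the supremum are affine in $\phi$. The supremum over the convex set $\mathcal P$ is thus concave in $\xi$. The infimum over $(b,b')$ preserves concavity, and $\mathsf H^{-i}$ depends on $g$ only through the linear term $g\cdot w$.

(iii) For $z\in\mathcal B$, let $\bar z$ be a nearest point of $\mathcal G_K$. Let $\psi(z)_{j,v}$ be the weight of $v\in\mathcal G_j$ in the interpolation at $\bar z$. The weights at each level sum to one, so $\|\psi(z)\|\le\sqrt{J+1}$. Since $I_jI_{j-1}=I_{j-1}$, the sum over levels telescopes to $\psi(z)\cdot\chi(\phi)=I_J\phi(\bar z)$. Hence
$$
|\psi(z)\cdot\chi(\phi)|\le C,\qquad|\phi(z)-\psi(z)\cdot\chi(\phi)|\le12k\,2^{-K}+12k\,2^{-sJ}=C2^{-K}.
$$
Replacing $\phi(b_i)$ by $\psi(b_i)\cdot\chi(\phi)$ in (4) amounts to shifting $\xi$ by $\psi(b_i)$. Thus, up to an error of at most $C2^{-K}$,
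$$
\mathsf H_S-\mathsf H^{-i}=\inf_{z\in\mathcal B}\big\{c_i(w\cdot x_i,z)+\Delta_{(0,\psi(z))}\mathsf H^{-i}\big\}.
$$
Moreover, $w\cdot x_i=\Delta_{(x_i,0)}\mathsf H^{-i}$. Take for $a_1,\dots,a_M$ the vector $(x_i,0)$ and the vectors $(0,\psi(v))$, $v\in\mathcal G_K$. The corresponding differences are bounded by $C$. Define $\Psi$ by the right-hand side above, with the first argument of $c_i$ clipped to $[-1,1]$. Since $c_i$ is 1-Lipschitz in that argument, $\Psi$ is 2-Lipschitz. ∎

### A.3 Proof of Lemma 3

We first introduce notation that is also used in A.4. Under the reference law $\mathbb Q$, the variables $Z_1,\dots,Z_K,w$ are independent, with $Z_j\sim\mathcal N(0,\sigma^2I)$ and $w$ uniform on $\mathcal W_0$. Let $\mathcal F_j$ be generated by $Z_1,\dots,Z_j$, and $\mathcal F_{K+1}$ by all the variables.

For a function $G$ of these variables that is Lipschitz in the $Z_j$, define
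$$
F_{K+1}[G]=G,\qquad F_{j-1}[G]=-\beta_j^{-1}\log\mathbb E_{\mathbb Q}\big[e^{-\beta_jF_j[G]}\mid\mathcal F_{j-1}\big].
$$
Each $F_j[G]$ is Lipschitz, so all these integrals are finite. Define the law $\mathbb P_G$ by
$$
\frac{d\mathbb P_G}{d\mathbb Q}=\prod_{j=1}^{K+1}e^{-\beta_j(F_j[G]-F_{j-1}[G])}.\tag{6}
$$
The $j$-th factor is the conditional density of the $j$-th variable. For $G=\mathsf H(w,X_K)$, this is the law of Algorithm 1 run on $\mathsf H$.

For a Lipschitz perturbation $Y$, set $D_j=F_j[G+Y]-F_j[G]$. The definitions give
$$
D_{K+1}=Y,\qquad e^{-\beta_jD_{j-1}}=\mathbb E_{\mathbb P_G}\big[e^{-\beta_jD_j}\mid\mathcal F_{j-1}\big].\tag{7}
$$
For $l\ge j$, the map $x\mapsto x^{\beta_j/\beta_l}$ is concave. So (7) and Jensen's inequality give $\mathbb E_{\mathbb P_G}[e^{-\beta_jD_l}\mid\mathcal F_{l-1}]\le e^{-\beta_jD_{l-1}}$. Iterating from $l=K+1$ down to $l=j$,
$$
\mathbb E_{\mathbb P_G}\big[e^{-\beta_jY}\mid\mathcal F_{j-1}\big]\le e^{-\beta_jD_{j-1}}.\tag{8}
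$$

Now take $G=\mathsf H(w,X_K)$ and, for a fixed vector $v$,
$$
Y=\Delta_v\mathsf H(w,X_K)+T,\qquad T=\frac{v\cdot Z_j+\|v\|^2/2}{\beta_j\sigma^2}.
$$
Since $T$ is $\mathcal F_j$-measurable, $F_j[G+Y]=F_j(X_j+v)+T$, where $F_j(\cdot)$ is the function in Algorithm 1. Multiplying the Gaussian density at $Z_j$ by $e^{-\beta_jT}$ gives the Gaussian density at $Z_j+v$. A change of variables therefore shows that $D_{j-1}=0$, and (8) becomes
$$
\mathbb E\exp\Big(-\beta_j\Delta_v\mathsf H(w,X_K)-\frac{v\cdot Z_j}{\sigma^2}\Big)\le e^{\|v\|^2/(2\sigma^2)}.\tag{9}
$$
Outside an interval, a concave function lies below its secant line over that interval. Hence, for $|\lambda|\ge1$,
$$
\Delta_{\lambda a}\mathsf H\le\lambda\Delta_a\mathsf H+\frac{(\lambda^2-\lambda)\|a\|^2}{2\eta}\le\lambda\Delta_a\mathsf H+\frac{\lambda^2\|a\|^2}{\eta}.
$$
Substitute this into (9) with $v=\lambda a$, use $\beta_j/\eta\le1/\sigma^2$, and replace $\lambda$ by $-\lambda$. ∎

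### A.4 Proof of Theorem 4

The function $\Phi_S$ is 2-Lipschitz, so restricting it to $\mathcal W_0$ costs at most $2/n$.

For $s=0$, subtract $f(0,0;y)$ from each loss, which does not affect the error. Then $\Phi_S$ has sensitivity at most $2(1+\sqrt k)/n$. The exponential mechanism on $\mathcal W_0$ has error $O_k(d\log(3n)/(n\varepsilon))$. From now on, let $s\in\{1,2\}$.

**Privacy.** Let $S,S'$ differ in record $i$. We compare both runs with the law $\mathbb P=\mathbb P_G$, where $G=\mathsf H^{-i}(w,X_K)$. In this part, expectations are under $\mathbb P$. Define
$$
\|A\|_*=\inf\{t>0:\ \mathbb E\,e^{L|A|/t}\le e^L\}.
$$
This is a norm, by convexity of the exponential. For every $\sigma$-field $\mathcal F$,
$$
\|A\|_*\le t\le L\quad\Longrightarrow\quad\big\|\log\mathbb E[e^A\mid\mathcal F]\big\|_*\le t.\tag{10}
$$
Indeed, $|\log\mathbb E[e^A\mid\mathcal F]|\le\log\mathbb E[e^{|A|}\mid\mathcal F]$, and Jensen's inequality applies to the power $L/t\ge1$.

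Let $Y=(\mathsf H_S-\mathsf H^{-i})(w,X_K)$. With $\Psi$ and $a_l$ from Lemma 2(iii), define $\mathcal F_j$-measurable predictions of $Y$ by
$$
Y_0=\Psi(0),\qquad Y_j=\Psi\Big(\Big(-\frac{a_l\cdot Z_j}{\beta_j\sigma^2}\Big)_{l\le M}\Big)\quad(1\le j\le K),\qquad Y_{K+1}=Y.
$$
We claim that
$$
\|\beta_j(Y-Y_j)\|_*\le\kappa\qquad(0\le j\le K+1).\tag{11}
$$
This is trivial for $j=K+1$. For $j=0$, it follows from $|Y-Y_0|\le3C$. For $1\le j\le K$, let
$$
T_j=\max_l\big|\beta_j\Delta_{a_l}\mathsf H^{-i}(w,X_K)+a_l\cdot Z_j/\sigma^2\big|.
$$
By Lemma 2(ii), we may apply Lemma 3 with $\lambda=\pm3L/\kappa$. This gives $\mathbb E\,e^{3LT_j/\kappa}\le2Me^{3L/8}\le e^L$, so $\|T_j\|_*\le\kappa/3$. By Lemma 2(iii),
$$
\beta_j|Y-Y_j|\le\beta_jC2^{-K}+2T_j\le\kappa/3+2T_j,
$$
which proves (11).

With $D_j$ as in (7), set $A_j=\beta_j(D_j-Y_j)$ and $B_j=\beta_j(Y_j-Y_{j-1})$. Since $\beta_j=2\beta_{j-1}$, inequality (11) gives $\|B_j\|_*\le3\kappa$, and (7) reads
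$$
A_{K+1}=0,\qquad A_{j-1}=-\tfrac12\log\mathbb E\big[e^{-A_j-B_j}\mid\mathcal F_{j-1}\big].
$$
As $6\kappa\le L$, backward induction with (10) gives $\|A_j\|_*\le3\kappa$ for all $j$.

Let $\mathbb P_S$ be the law of the run on $S$. By (6),
$$
\Lambda_S:=\log\frac{d\mathbb P_S}{d\mathbb P}=-\sum_{j=1}^{K+1}\beta_j(D_j-D_{j-1})=-\sum_{j=1}^{K+1}(A_j+B_j-2A_{j-1}).
$$
Hence $\|\Lambda_S\|_*\le12\kappa(K+1)=\varepsilon/6$. The same bound holds for $S'$, with the same $\mathbb P$. Thus $\Lambda=|\Lambda_S|+|\Lambda_{S'}|$ satisfies $\mathbb E\,e^{3L\Lambda/\varepsilon}\le e^L$, and
$$
\mathbb P_S(\Lambda_S-\Lambda_{S'}>\varepsilon)\le\mathbb E\big[e^{\Lambda}1_{\Lambda>\varepsilon}\big]\le e^{L}e^{-(3L/\varepsilon-1)\varepsilon}=e^{\varepsilon-2L}\le\delta .
$$
So the whole transcript $(Z_1,\dots,Z_K,w)$ is $(\varepsilon,\delta)$-differentially private.

**Accuracy.** Now let $G=\mathsf H_S(w,X_K)$, and take expectations under $\mathbb P_G$. Write $F_j=F_j[G]$. Let $\omega$ be the mean of $N$ under the standard Gaussian law. For $1\le j\le K$, equation (6) and Gaussian concentration for the $\Gamma$-Lipschitz function $N$ give
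$$
\mathbb E\,e^{\beta_j(N(Z_j)+F_j-F_{j-1})}=\mathbb E_{\mathbb Q}\,e^{\beta_jN(Z_j)}\le e^{\beta_j\sigma\omega+\beta_j^2\sigma^2\Gamma^2/2}.
$$
By Jensen's inequality, $\mathbb E[N(Z_j)+F_j-F_{j-1}]\le\sigma\omega+\beta_j\sigma^2\Gamma^2/2$. In the same way, $\mathbb E[F_{K+1}-F_K]\le0$. We sum over $j$ and use Lemma 2(i) and $\sum_{j\le K}\beta_j\le2\beta_K$:
$$
\mathbb E\,\mathsf H_S(w,0)\le\mathbb E\Big[G+\sum_{j=1}^KN(Z_j)\Big]\le F_0+K\sigma\omega+\eta\Gamma^2 .
$$
For every $w^*\in\mathcal W_0$, Jensen's inequality also gives
$$
F_0\le\mathbb E_{\mathbb Q}F_K\le\mathbb E_{\mathbb Q}\,\mathsf H_S(w^*,X_K)+\frac{\log|\mathcal W_0|}{\beta_{K+1}}\le\mathsf H_S(w^*,0)+K\sigma\omega+\frac{d\log(3n)}{\beta_{K+1}} .
$$
By Lemma 2(i), $n$ times the error is therefore at most
$$
2K\sigma\omega+\tfrac32\eta\Gamma^2+\frac{d\log(3n)}{\beta_{K+1}}+2.\tag{12}
$$

It remains to substitute the parameters. We have $\rho=1-s/k'$, $d\le2^{Jk'}\le2^{k'}d$ and $|\mathcal G_j|\le2^k2^{jk'}$. Hence
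$$
\omega=O_k\big(\sqrt d+2^{J(k'-s)}\big)=O_k(d^\rho),\qquad 2^K\Gamma^2=O_k\big(J2^{J(k'-s)}\big)=O_k(Jd^\rho),\qquad d\,2^{-K}\le d^\rho .
$$
Let $\bar L=\log(3nd/\delta)$. Then $J$, $K$ and $L$ are $O_k(\bar L)$. Consequently $\sigma=O_k(\bar L^2/\varepsilon)$, $\beta_0\sigma^2=O_k(\bar L^3/\varepsilon)$ and $1/\beta_0=O_k(\bar L/\varepsilon)$. Since $\eta=2^K\beta_0\sigma^2$, the quantity (12) is $O_k(d^\rho\bar L^4/\varepsilon)$. ∎

### A.5 Proof of Corollary 5

The discrepancy has sensitivity at most $1/n$. Following Bassily et al. (2023), we release it with Laplace noise of scale $2/(n\varepsilon)$. Substituting the noisy value changes the objective uniformly by at most the magnitude of the noise. This adds at most $4/(n\varepsilon)$ to the expected error.

Write $q_i=(1-\alpha)(1+u_i)/(2n)$ with $u_i\in[-1,1]$, and set $f(t,u;y)=(1-\alpha)\frac{1+u}2\ell(t,y)$. Let $R(w,u)$ be the infimum over $q'$ of the remaining terms of (1). This penalty is symmetric and $\alpha$-Lipschitz in $w$, so the problem lies in $\mathcal C_1$ with $k=1$. Apply Theorem 4 with privacy parameters $(\varepsilon/2,\delta)$, and compose the two steps. ∎

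## Appendix B. Proofs of Section 5

Let $\mu=\lceil1/\varepsilon\rceil$. In every construction, the sample depends on a secret $\zeta\in\{\pm1\}^d$, and flipping one sign changes $\mu$ records.

Let $\mathbb P_+$ and $\mathbb P_-$ be the output laws for two secrets that differ only in $\zeta_j=\pm1$. Since $\mu\varepsilon\le2$ and $\delta\le\varepsilon/15$, group privacy gives
$$
\mathbb P_+(w_j>0)\le e^2\,\mathbb P_-(w_j>0)+\delta\frac{e^2-1}{\varepsilon}\le e^2\,\mathbb P_-(w_j>0)+\tfrac12 .
$$
Hence $\mathbb P_+(w_j\le0)+\mathbb P_-(w_j>0)\ge e^{-2}/2$. Averaging over $\zeta$ shows that, for some secret,
$$
\mathbb E\,\#\{j:\zeta_jw_j\le0\}\ge d/30.\tag{13}
$$

We also fix $\tau=(d+1)^{-1/k}/8$, and points $v_0,\dots,v_d$ in the ball of radius $1/2$ of $\mathbb R^k$ at mutual distance at least $4\tau$. They exist because, by comparing volumes, a maximal $4\tau$-separated subset of that ball has at least $(8\tau)^{-k}$ points.

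### B.1 Proof of Theorem 6

Form groups $1,\dots,d$, each with $\nu=2\lfloor n/(2d)\rfloor\ge2\mu$ records. The records of group $j$ have $x=\mathbf e_j$. Their labels include a number $z$, equal to $\zeta_j$ for the first $\mu$ records and to $0$ for the others. The remaining records form group $0$, with $x=0$ and $z=0$. Let $[t]$ denote $t$ clipped to $[-1/\sqrt d,1/\sqrt d]$.

For the term $\sqrt d$, take $R=0$ and $f=-z[t]$. Then $n\Phi_S(w)=-\mu\sum_j\zeta_j[w_j]$. Each index counted in (13) contributes at least $\mu/(n\sqrt d)$ to the error, for a total of at least $\sqrt d/(30n\varepsilon)$.

For the term $d^{1-s/k}$, let $\lambda=\max\{0,\mu\sqrt d-\nu\}$, which vanishes if $n\ge8d^{3/2}/\varepsilon$. For $\theta\in\{\pm1\}^d$, set
$$
r_\theta(w)=-\frac{\tau^s\lambda}{8n}\sum_{j=1}^d\theta_j[w_j].
$$
Its Lipschitz constant is at most $\mu d/(8n)\le1$. We construct a problem in $\mathcal C_s$ such that, up to a term independent of $w$,
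$$
\Phi_S(w)=\min_\theta\Big\{r_\theta(w)-\frac{\tau^s}{8n}\sum_j\theta_j\big(\nu[w_j]+\mu\zeta_j\big)\Big\}=-\frac{\tau^s}{8n}\sum_j\big|(\nu+\lambda)[w_j]+\mu\zeta_j\big|.\tag{14}
$$

This suffices. At $w=\zeta/\sqrt d$, each absolute value equals $(\nu+\lambda)/\sqrt d+\mu$, its largest possible value. If $\zeta_jw_j\le0$, the $j$-th one is at most $(\nu+\lambda)/\sqrt d$, because $\nu+\lambda\ge\mu\sqrt d$. By (13), the error is at least $\tau^s\mu d/(240n)$, and $\tau^s\ge d^{-s/k}/256$.

Below we write $a=[t]+z$, so that $|a|\le2$.

**Case $s=0$.** Add to the label a sign $\varsigma$, equal to $+1$ on the first half of each group and to $-1$ on the second half. Let
$$
f=\frac{1+u\cdot\mathbf e_1}{2}\Big(\frac12-\frac{\varsigma a}{4}\Big).
$$
This is a weight times a 1-Lipschitz loss with values in $[0,1]$.

Let $u^\theta$ be the configuration with $u_i=\varsigma_i\theta_j\mathbf e_1$ in group $j\ge1$ and $u_i=-\mathbf e_1$ in group $0$. Let $R(w,\cdot)$ be the convex envelope of the function equal to $r_\theta(w)$ at each $u^\theta$ and to $+\infty$ elsewhere. Taking the envelope preserves the Lipschitz bound in $w$.

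Since $f$ is affine in $u$, the infimum in (2) reduces to a minimum over $\theta$. At $u^\theta$, the losses of group $j$ sum to
$$
\frac\nu4-\frac{\mu\zeta_j}8-\frac{\theta_j}8\big(\nu[w_j]+\mu\zeta_j\big),
$$
which gives (14).

**Cases $s=1,2$.** Add to the labels of group $j$ the point $v=v_j$. Let $u^\theta$ place all of group $j$ at $v_j+\tau\theta_j\mathbf e_1$, with $\theta_0=1$. Define
$$
\tilde f=\tfrac12\|u-v\|^s-\tfrac18\tau^{s-1}a\,(u-v)\cdot\mathbf e_1 .
$$
Let $\tilde R(w,u)=r_\theta(w)$ if $u$ is a rearrangement of $u^\theta$, and $+\infty$ if there is no such $\theta$.

At the position of its own group, a record has loss $\tau^s/2-\tau^sa\theta_j/8\le3\tau^s/4$. The position of any other group is at a distance $D\ge3\tau$ from $v_j$, and the loss there is at least $D^s/4\ge3\tau^s/4$. No rearrangement of $u^\theta$ therefore improves on $u^\theta$, and the pair $(\tilde f,\tilde R)$ satisfies (14). For $s=1$, this pair belongs to $\mathcal C_1$.

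For $s=2$, let $f=\tilde f-\frac12\|u\|^2$, and let $R(w,\cdot)$ be the convex envelope of $\tilde R(w,u)+\frac1{2n}\sum_i\|u_i\|^2$. Then $f$ is 1-Lipschitz in $t$ and affine in $u$, with slope at most $1/2+\tau/4$. The penalty $R$ is symmetric and convex in $u$, so the problem belongs to $\mathcal C_2$. Since $f$ is affine in $u$, passing to the convex envelope does not change $\Phi_S$. ∎

### B.2 Proof of Proposition 7

Let $s=2$. Form groups $1,\dots,d$ of $\mu$ records each, and put the other records in group $0$. Group $j$ has label $(v_j,\zeta_j)$, and we set $\zeta_0=\theta_0=w_0=0$. Writing $j$ for the group of record $i$, define
$$
f(t,u;v_j,\zeta_j)=\tfrac12\|u-v_j-\tau\zeta_j\mathbf e_1\|^2-v_j\cdot(u-v_j),
$$
$$
R(w,u)=\frac1n\max_{\theta\in[-1,1]^d}\ \max_\pi\sum_i\Big[(v_j+\tau\theta_j\mathbf e_1)\cdot(u_{\pi(i)}-v_j)-\tau^2\sqrt d\,\theta_jw_j\Big],
$$
where $\pi$ ranges over permutations. Both functions are jointly convex. The penalty is symmetric, and its Lipschitz constant in $w$ is at most $\mu d/n\le1$.

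First take $w=\zeta/\sqrt d$ and $u_i=v_j+\tau\zeta_j\mathbf e_1$. For fixed $\theta$, maximizing over $\pi$ is equivalent to minimizing $\sum_i\|v_j+\tau\theta_j\mathbf e_1-u_{\pi(i)}\|^2$. These distances are at most $2\tau$ within a group and at least $2\tau$ across groups, so the identity is optimal. The objective then equals $0$, and hence $\min\Phi_S\le0$.

For arbitrary $(w,u)$, let $\tau\bar u_j$ be the average of $(u_i-v_j)\cdot\mathbf e_1$ over group $j$. Keeping only the identity permutation and applying Jensen's inequality, we see that the objective is at least
$$
\frac{\mu\tau^2}{n}\sum_{j=1}^d\Big[\tfrac12(\bar u_j-\zeta_j)^2+\big|\bar u_j-\sqrt d\,w_j\big|\Big].
$$
Each bracket is non-negative, and it is at least $1/2$ when $\zeta_jw_j\le0$. By (13), the error is at least $\mu\tau^2d/(60n)$. Dividing $f$ and $R$ by $3\sqrt k$ makes $f$ 1-Lipschitz and puts the problem in $\mathcal C_2$.

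For $s=0$, use the same construction with $\tau=1$, all $v_j=0$, and $\pi$ restricted to the identity. ∎
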